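# Practical Sharpness-Aware Minimization Is Almost Never Gradient Descent on a Virtual Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) steps along $-G_f(x)$, where $G_f(x)=\nabla f\big(x+\rho\frac{\nabla f(x)}{\|\nabla f(x)\|}\big)$. In one dimension, $G_f$ is the gradient of a *virtual loss*, which Si and Yun used to explain where SAM converges. We ask which functions have a virtual loss in higher dimensions.

For smooth strongly convex functions, we find a closed formula for the only possible virtual loss. We then show that it works for at most countably many $\rho$, unless the function is radial or indistinguishable to SAM from a *conic quadratic*, a quadratic whose eigenspaces are replaced by convex cones. For analytic functions with a nondegenerate stationary point, it works only for isolated $\rho$, unless the function is radial or quadratic. Exceptional values of $\rho$ do occur in both classes.

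The distinction matters for convergence. With a virtual loss bounded below, SAM finds approximate stationary points to any accuracy, provided its ascent points count as outputs. Without one, it can cycle, or increase the loss at every step forever, however small the step size.

## 1 Introduction

A common way to understand an optimizer is to find a modified objective on which it performs gradient descent (GD). SAM [7] is derived from an explicit objective, but the derivation linearizes an inner maximization and then discards a Hessian term. Nothing ensures that the resulting update is a gradient step.

Si and Yun [13] study SAM as it is implemented, with a normalized ascent step and constant perturbation size $\rho$. They call a potential for the update direction a *virtual loss*, and they explain their smooth non-convergence examples through its basins. These examples are one-dimensional, so the potential is found by integration. They remark that existence is not guaranteed in higher dimensions. This leads to our question:

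*For which functions is SAM exactly GD on some loss, and what can happen when it is not?*

**Table 1.** Our results. $\mathcal R(f)$ is the set of $\rho>0$ for which $f$ has a virtual loss, $y_t$ is the ascent point, and $d\ge2$ in the first two rows.

| Function class | Result | Reference |
|---|---|---|
| Smooth, strongly convex | $\mathcal R(f)$ is countable, apart from radial and conic quadratic cases | Theorem 3.2 |
| Analytic, with a nondegenerate stationary point | $\mathcal R(f)$ is discrete, unless $f$ is radial or quadratic | Theorem 3.5 |
| Smooth, with a virtual loss bounded below | some $x_t$ or $y_t$ is $\epsilon$-stationary within $\mathcal O(\epsilon^{-3})$ steps | Theorem 4.1 |
| Smooth, $d=2$ | all $x_t$ and $y_t$ can have gradient norm $\Omega(\beta\rho)$ | Theorem 4.2 |

### 1.1 Summary of Our Contributions

- We classify the smooth strongly convex functions that have a virtual loss for uncountably many $\rho$. We assume no differentiability beyond a Lipschitz gradient. We also classify analytic functions with a nondegenerate stationary point, and construct exceptional perturbation sizes in both classes.
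- We show that a virtual loss removes the additive error of order $\rho$ in the gradient norm once ascent points are counted. We give two-dimensional examples in which the error persists at both the iterates and the ascent points.

### 1.2 Related Works: SAM as Gradient Descent

Bartlett et al. [2] represent SAM on convex quadratics as GD after alternating the signs of the iterates. Wen et al. [14] and Compagnoni et al. [5] derive approximate descriptions for small hyperparameters. Our results concern exact identities at fixed $\rho$ and are compatible with these approximations.

The closest work in spirit is by Charles and Rush [4], who ask when several composed GD steps form a gradient field. They give examples, non-examples and circular dynamics for federated averaging. They do not treat normalization or obtain a classification.

Convergence bounds and error floors for normalized SAM appear in [1, 8, 10, 13]. Park et al. [11] show that SAM can stall at a nonstationary point whose ascent point minimizes $f$. In our Theorem 4.2, the ascent points stay nonstationary too.

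Weighted sums of projections onto cones come from Zarantonello's spectral theory [15], which builds on Moreau's decomposition [9]; see also [3]. We need to recognize these maps from a commutation rule. We prove that statement in full (Lemma A.1) and claim no priority for it.

### 1.3 Notation

For a unit vector $u$, let $P_u=I-uu^\top$. The projection onto a closed convex set $K$ is $\Pi_K$. We write $v\parallel w$ if $v$ is a multiple of $w$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. A stationary point is *nondegenerate* if its Hessian is invertible. Countable sets may be finite or empty.

## 2 Virtual Losses: Preliminaries and Intuitions

### 2.1 SAM and Its Virtual Loss

Let $u(x)=\nabla f(x)/\|\nabla f(x)\|$, with $u(x)=0$ at stationary points. Deterministic SAM is
$$y_t=x_t+\rho u(x_t),\qquad x_{t+1}=x_t-\eta_t\nabla f(y_t)=x_t-\eta_tG_f(x_t).$$

**Definition 2.1 (Virtual Loss).** A *virtual loss* of $f$ at $\rho$ is a locally Lipschitz $J:\mathbb R^d\to\mathbb R$ with $\nabla J(x)=G_f(x)$ at every nonstationary point of $f$. We denote by $\mathcal R(f)$ the set of $\rho>0$ for which one exists.

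The definition in [13] asks only that $G_f(x)$ belong to the Clarke subdifferential $\partial J(x)$. This implies ours whenever $\partial J$ is a singleton almost everywhere, as it is for convex or piecewise smooth $J$.

Some such restriction is needed. There is a Lipschitz function $\chi$ with $\partial\chi\equiv[-1,1]$ [12]. For every $\beta$-smooth $f$, the function $f(x)+\beta\rho\sum_i\chi(x_i)$ then satisfies the Clarke condition, although it carries no information about SAM.

### 2.2 Function Classes

A function is *radial* about $x^*$ if it depends only on $\|x-x^*\|$. Then $G_f$ is a radial field, and integrating it along the radius gives a virtual loss.

**Definition 2.2 (Conic Quadratic).** A *conic quadratic* centered at $x^*$ is a function
$$q(x)=\frac12\sum_{j=1}^k\lambda_j\|\Pi_{K_j}(x-x^*)\|^2,$$
where $\lambda_j>0$ and the $K_j$ are closed convex cones with $\sum_j\Pi_{K_j}=I$.

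Orthogonal subspaces give the positive definite quadratics. A cone and its polar give other examples, such as $\frac12\|X\|_F^2+\frac12\|X_+\|_F^2$ on symmetric matrices, where $X_+$ is the positive part. Every conic quadratic is $(\max_j\lambda_j)$-smooth and $(\min_j\lambda_j)$-strongly convex. Like an ordinary quadratic, it has the virtual loss $q+\rho\|\nabla q\|$ (Appendix A.3).

## 3 Existence of Virtual Losses

### 3.1 Smooth and Strongly Convex Functions

We begin by identifying the only candidate.

**Theorem 3.1.** *Let $f$ be $\beta$-smooth and $\mu$-strongly convex, with minimizer $x^*$. Then $\rho\in\mathcal R(f)$ if and only if*
$$P_u\nabla f(x+\rho u)=P_u\nabla f(x^*+\rho u)\quad\text{for all }x\ne x^*,\ u=u(x).\tag{1}$$
*In that case the virtual loss is, up to an additive constant,*
$$J(x)=f\big(x+\rho u(x)\big)-f\big(x^*+\rho u(x)\big),\tag{2}$$
*and this function is nonnegative.*

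The first term of (2) is the usual approximate SAM objective. The second subtracts the effect of the same perturbation at the minimizer. The proof is in Appendix A.2. Our main theorem determines when (1) can hold for uncountably many $\rho$.

**Theorem 3.2.** *Let $d\ge2$, and let $f$ be $\beta$-smooth and $\mu$-strongly convex, with minimizer $x^*$. Then $\mathcal R(f)$ is uncountable if and only if one of the following holds.*

1. *$f$ is radial about $x^*$.*
2. *$f$ is an increasing function of a nonradial conic quadratic $q$ centered at $x^*$, and $\nabla f=\nabla q$ outside some ball.*

*In case 1, $\mathcal R(f)=(0,\infty)$. In case 2, $\mathcal R(f)$ is the half-line of those $\rho$ for which $\nabla f=\nabla q$ on $\{\|x-x^*\|\ge\rho\}$. For these $\rho$, we have $G_f=G_q$.*

**Corollary 3.3.** *In this setting, $f$ has a virtual loss for all sufficiently small $\rho$ if and only if it is radial or a conic quadratic plus a constant. If $f$ is twice differentiable at $x^*$, the function $q$ in case 2 is an ordinary quadratic.*

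The proof, in Appendix A.3, studies the curves along which $u(x)$ is constant. Far along such a curve, (1) forces $P_u\nabla f(x^*+\rho u)$ to be proportional to $\rho$. Comparing different $\rho$ then shows that the curves are rays, so all level sets have the same shape. Outside the radial case, we obtain a homogeneous gradient map that commutes with its own ascent steps. A nonlinear spectral decomposition finishes the argument.

A single value of $\rho$ is not enough for this conclusion.

**Theorem 3.4.** *There is a $C^\infty$, $\beta$-smooth, strongly convex function on $\mathbb R^2$ for which $\mathcal R(f)$ is countable and nonempty.*

The example (Appendix A.4) modifies a quadratic in one annulus and compensates in a second annulus, one ascent step further in.

### 3.2 Analytic and Nonconvex Functions

For analytic functions we need neither convexity nor a global smoothness bound.

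**Theorem 3.5.** *Let $d\ge2$, and let $f:\mathbb R^d\to\mathbb R$ be real analytic with a nondegenerate stationary point $x^*$. If $f$ is a quadratic polynomial or is radial about $x^*$, then $\mathcal R(f)=(0,\infty)$. Otherwise every bounded subset of $\mathcal R(f)$ is finite.*

In the second case there is no virtual loss for any sufficiently small $\rho$. This applies to the function $(x_1x_2-1)^2$ from Figure 1 of [13], which has a nondegenerate saddle at the origin. The exceptional set can nevertheless be infinite.

**Theorem 3.6.** *For each $d\ge2$ there is an analytic $\beta$-smooth function with a nondegenerate minimizer, neither radial nor quadratic, for which $\mathcal R(f)$ contains every positive integer.*

Both theorems are proved in Appendix B.

## 4 Convergence With and Without a Virtual Loss

### 4.1 Smooth Functions with a Virtual Loss

Theorem 3.5 of [13] gives a sine function on which $x_t$ converges to a point with gradient norm $\Omega(\beta\rho)$. In that example, however, $y_t$ converges to a global minimizer. A virtual loss always gives a guarantee of this kind for stationary points.

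**Theorem 4.1.** *Let $f$ be $\beta$-smooth with a virtual loss $J$ at $\rho$, and suppose $\Delta_J=J(x_0)-\inf J<\infty$. Given $\epsilon>0$, run SAM with $\eta=\frac{\epsilon}{2\beta(\epsilon+\beta\rho)}$. If $T>4\beta\Delta_J(\epsilon+\beta\rho)/\epsilon^3$, then*
$$\min_{t<T}\min\{\|\nabla f(x_t)\|,\|\nabla f(y_t)\|\}\le\epsilon .$$

SAM already computes both gradients, so returning the best of these points costs no further evaluations. See Appendix C.1 for the proof.

### 4.2 General Smooth Functions

The guarantee fails for general smooth functions, already in the plane.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. For all $\beta,\rho>0$ there are $C^\infty$, $\beta$-smooth functions $f_1,f_2$ on $\mathbb R^2$, bounded below. Each has a nonempty open set of initial points from which SAM, with any step sizes $\eta_t\in(0,1/\beta]$, satisfies*
$$\min\{\|\nabla f_i(x_t)\|,\|\nabla f_i(y_t)\|\}\ge c\beta\rho\quad\text{for all }t.$$
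*Moreover:*

1. *On $f_1$, the iterates stay near an attracting periodic orbit of $\dot x=-G_{f_1}(x)$.*
2. *On $f_2$, every step satisfies $f_2(x_{t+1})\ge f_2(x_t)+c\,\eta_t\beta^2\rho^2$.*

The periodic orbit shows that $G_{f_1}$ is not a gradient in any Riemannian metric. On $f_2$, the loss tends to infinity whenever $\sum_t\eta_t=\infty$.

The construction (Appendix C.2) chooses one curve for $x_t$ and another for $y_t$, and prescribes $\nabla f$ along both. The prescription is consistent because the two velocities form an obtuse angle during part of each period.

## 5 Conclusions

Within the classes we studied, an exact description of SAM as GD is confined to radial and (conic) quadratic cases, apart from countably many perturbation sizes. On nonconvex functions, its absence permits failures that cannot be repaired by reporting the ascent points.

We have not classified the functions that admit a virtual loss at one exceptional $\rho$. Convex functions without strong convexity also remain open, as does the expected update of stochastic SAM, where the non-gradient parts of different components might cancel.

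## A Proofs for Smooth and Strongly Convex Functions

Throughout this appendix $x^*=0$. The map $\nabla f$ is a bi-Lipschitz bijection of $\mathbb R^d$. Its derivative exists almost everywhere, and wherever it exists it is symmetric with spectrum in $[\mu,\beta]$. For a unit vector $u$, define the Lipschitz curve
$$\gamma_u(s)=(\nabla f)^{-1}(su),\qquad s\ge0.$$
It starts at $0$ and traces the points with $u(x)=u$.

### A.1 An Important Lemma on Conic Quadratics

**Lemma A.1.** *Let $q$ be $\beta$-smooth, $\mu$-strongly convex and positively homogeneous of degree two. Put $Q=\nabla q$. Then $q$ is a conic quadratic if and only if*
$$Q(x+\tau Qx)=Qx+\tau Q(Qx)\quad\text{for all }x\in\mathbb R^d,\ \tau\ge0.\tag{3}$$

*Proof.* We use two standard facts about a closed convex cone $K$. First, $v=\Pi_Kx$ if and only if $v\in K$, $x-v\perp v$ and $\langle x-v,K\rangle\le0$. Second, $\nabla\frac12\|\Pi_Kx\|^2=\Pi_Kx$.

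Let $q$ be a conic quadratic, and put $x_j=\Pi_{K_j}x$. For $v\in K_i$,
$$\|v\|^2=\sum_j\langle v,\Pi_{K_j}v\rangle=\sum_j\|\Pi_{K_j}v\|^2 .$$
Thus $\Pi_{K_j}v=0$ for $j\ne i$, so $\langle K_i,K_j\rangle\le0$. Now $0=\langle x_j,x-x_j\rangle$ is a sum of nonpositive terms, so the $x_j$ are orthogonal. It follows that $\Pi_{K_j}\sum_ic_ix_i=c_jx_j$ for all $c_i\ge0$. Both sides of (3) therefore equal $\sum_j\lambda_j(1+\tau\lambda_j)x_j$.

Conversely, assume (3). It says that $Q$ commutes with each bijection $L_\tau=I+\tau Q$.

**Step 1: decomposing a vector.** Fix $x\ne0$. Define a linear map $\Lambda_x:\mathbb R[t]\to\mathbb R^d$ by $\Lambda_xt^n=Q^nx$, where powers denote iterates. Let $\mathcal P$ consist of the polynomials $p=c\prod_{i=1}^n(1+\tau_it)$ with $c,\tau_i>0$. Induction on $n$, using commutation and homogeneity, gives
$$\Lambda_xp=cL_{\tau_1}\cdots L_{\tau_n}x,\qquad Q^m\Lambda_xp=\Lambda_{Q^mx}\,p=\Lambda_x(t^mp).\tag{4}$$

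A member of $\mathcal P$ with $n$ distinct roots and degree $n$ remains in $\mathcal P$ under small perturbations of degree at most $n$. Suppose $\Lambda_xr=0$. Choose such a $p$ with $n\ge\deg r$, and apply (4) to $p$ and $p+\varepsilon r$. This gives $\Lambda_x(tr)=0$.

Multiplication by $t$ therefore induces a linear map $M$ on $V=\operatorname{im}\Lambda_x$. By (4), $Q=M$ on $\Lambda_x\mathcal P$, which has nonempty interior in $V$. There $M$ is the Hessian of $q|_V$, so it is symmetric with spectrum in $[\mu,\beta]$. Diagonalizing $M$ gives distinct $\lambda_1,\dots,\lambda_k\in[\mu,\beta]$ and nonzero orthogonal vectors $x_1,\dots,x_k$ with
$$Q^nx=\sum_j\lambda_j^nx_j\qquad(n\ge0).$$
By invertibility of Vandermonde matrices, these equations determine the pairs $(\lambda_j,x_j)$. Call them the *decomposition* of $x$.

**Step 2: rescaling components.** We claim that $\sum_jc_jx_j$ has decomposition $(\lambda_j,c_jx_j)$ for all $c_j>0$.

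For $c_j=p(\lambda_j)$ with $p\in\mathcal P$, this is (4). Since each $L_\tau$ is onto, we can also write $x=\Lambda_{x'}p$. Applying the previous case to $x'$ and using uniqueness proves the claim for $c_j=1/p(\lambda_j)$. Hence it holds for all vectors $(p_1(\lambda_j)/p_2(\lambda_j))_j$ with $p_1,p_2\in\mathcal P$. These form a subgroup of the connected group $(0,\infty)^k$. The subgroup has nonempty interior by polynomial interpolation, so it is the whole group.

By continuity of $Q$, each $x_j$ lies in the closed cone $K_{\lambda_j}$, where $K_\lambda=\{v:Qv=\lambda v\}$.

**Step 3: functions of $Q$.** For $g\in C[\mu,\beta]$, put $g(Q)x=\sum_jg(\lambda_j)x_j$ and $q_g(x)=\frac12\langle x,g(Q)x\rangle$. We claim that $q_g$ is $C^1$ with gradient $g(Q)$.

For $g(t)=(1+\tau t)^{-1}$, the map $g(Q)=L_\tau^{-1}$ is the gradient of the convex conjugate of $\frac12\|\cdot\|^2+\tau q$. That conjugate equals $q_g$ by Euler's identity. These functions $g$ span a dense subspace of $C[\mu,\beta]$, because a measure annihilating them has all moments zero. Since $\|g(Q)x\|\le\|g\|_\infty\|x\|$, the claim passes to uniform limits.

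If $g>0$, Step 2 shows that $g(Q)$ has inverse $(1/g)(Q)$. The coercive function $q_g-\langle g(Q)x,\cdot\rangle$ then has $x$ as its only stationary point, and hence as its minimizer. Thus $q_g$ lies above all its tangent planes and is convex. By taking limits, $g(Q)$ is monotone for every $g\ge0$.

**Step 4: the cones.** Take nonzero $v\in K_\lambda$ and $w\in K_\nu$ with $\lambda\ne\nu$. Choose $g\ge0$ with $g(\lambda)=0$ and $g(\nu)=1$. Monotonicity gives $\langle w,w-tv\rangle\ge0$ for all $t>0$, so $\langle v,w\rangle\le0$. By compactness of the sphere, only finitely many $K_\lambda$ are nonzero.

Let $x_\lambda$ be the component of $x$ at $\lambda$, or zero if there is none. Then $x-x_\lambda\perp x_\lambda$ and $\langle x-x_\lambda,K_\lambda\rangle\le0$. So $x_\lambda$ is the projection of $x$ onto the closed convex hull of $K_\lambda$. For $x$ in that hull we get $x=x_\lambda\in K_\lambda$, so $K_\lambda$ is convex. Hence $\sum_\lambda\Pi_{K_\lambda}=I$ and $q(x)=\frac12\langle x,Qx\rangle=\frac12\sum_\lambda\lambda\|\Pi_{K_\lambda}x\|^2$. ∎

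### A.2 Formula for the Virtual Loss (Proof of Theorem 3.1)

Let $\hat J$ be the right side of (2). It is continuous, locally Lipschitz away from $0$, and zero at $0$. If $J$ is a virtual loss, then for almost every $s$,
$$\tfrac{d}{ds}J(\gamma_u(s))=\langle\nabla f(\gamma_u(s)+\rho u),\gamma_u'(s)\rangle=\tfrac d{ds}f(\gamma_u(s)+\rho u).$$
Integration gives $J=J(0)+\hat J$.

At any $x\ne0$ where $H=\nabla^2f(x)$ exists, we have $Du=P_uH/\|\nabla f(x)\|$. Therefore
$$\nabla\hat J(x)=G_f(x)+\frac{\rho}{\|\nabla f(x)\|}HP_u\big[\nabla f(x+\rho u)-\nabla f(\rho u)\big].$$
As $H$ is invertible, $\nabla\hat J=G_f$ almost everywhere exactly when (1) holds almost everywhere. By continuity, this is the same as (1) holding everywhere. In that case $\hat J$ is $C^1$ away from $0$, because $G_f$ is continuous there. It is locally Lipschitz because $G_f$ is locally bounded.

Finally, monotonicity of $\nabla f$ gives $\langle G_f,\nabla f\rangle\ge0$. Thus $\hat J$ is nonincreasing along the gradient flow of $f$. This flow tends to $0$, so $\hat J\ge0$. ∎

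### A.3 Classification (Proof of Theorem 3.2 and Corollary 3.3)

**Sufficiency.** Radial functions were treated in Section 2.2. For a conic quadratic, (3) gives $Q(x+\rho u)=Qx+\rho Qu$ with $u=u(x)$, which implies (1). Pairing this identity with $u$ and integrating in $\rho$ shows that (2) equals $q+\rho\|Qx\|$.

In case 2, $f$ and $q$ have the same $u(x)$. Also $\|x+\rho u(x)\|\ge\rho$ for $x\ne0$, since $\langle x,u(x)\rangle>0$. So $G_f=G_q$ whenever the gradients agree on $\{\|x\|\ge\rho\}$.

**Necessity.** Assume that $\mathcal R(f)$ is uncountable. By (1) it is closed in $(0,\infty)$. By the Cantor–Bendixson theorem it contains a nonempty compact set $E$ with no isolated points.

**Step 1: the tangential part is proportional to $\rho$.** Fix a unit vector $u$, a vector $w$ and $\rho\in\mathcal R(f)$. Put $x'=\gamma_u(s)+w$ and $u'=u(x')$. Since $\|\nabla f(x')-su\|\le\beta\|w\|$, we have $u'\to u$ as $s\to\infty$. By (1),
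$$P_{u'}\big[\nabla f(x'+\rho u')-\nabla f(x')\big]=P_{u'}\nabla f(\rho u').$$
The bracket has norm at most $\beta\rho$, so replacing $u'$ by $u$ causes an error $o(1)$. Summing over $w=0,\rho u,\dots,(k-1)\rho u$ gives
$$\lim_{s\to\infty}P_u\nabla f(\gamma_u(s)+k\rho u)=kP_u\nabla f(\rho u).$$
For $\rho,\rho'\in\mathcal R(f)$ and positive integers $k,k'$, smoothness now implies
$$\|kP_u\nabla f(\rho u)-k'P_u\nabla f(\rho'u)\|\le\beta|k\rho-k'\rho'|.$$
Let $k,k'\to\infty$ with the right side bounded. It follows that $a(u)=P_u\nabla f(\rho u)/\rho$ does not depend on $\rho\in\mathcal R(f)$. The function $a$ is Lipschitz on the sphere, and
$$\nabla f(\gamma_u(s)+\rho u)=\rho a(u)+\phi(u,s,\rho)\,u\qquad(\rho\in\mathcal R(f)),\tag{5}$$
where $\phi(u,s,\rho)=\langle u,\nabla f(\gamma_u(s)+\rho u)\rangle$ is continuous. Let $\Omega=\{u:a(u)\ne0\}$, an open subset of the sphere.

**Step 2: differentiating (5).** Fix a countable dense set $E_0\subset E$. Call $(u,s)$, with $s>0$, *regular* if $a$ is differentiable at $u$, and $\nabla f$ is differentiable at $x=\gamma_u(s)$ and at $x+\rho u$ for every $\rho\in E_0$.

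Almost every pair is regular. Indeed, $x\mapsto x+\rho u(x)$ is locally Lipschitz away from $0$, and its Jacobian determinant is almost everywhere
$$\det\big(I+\rho P_u\nabla^2f(x)P_u/\|\nabla f(x)\|\big)\ge1.$$
By the area formula, preimages of null sets under this map are null. The assertion then follows from Rademacher's theorem; see [6] for both results.

At a regular pair, write $H=\nabla^2f(x)$ and $B=\nabla^2f(x+\rho u)$, for $\rho\in E_0$. The vector $\gamma_u'(s)=H^{-1}u$ is a positive multiple of $u-m$, for a unique $m=m(u,s)\perp u$. Define maps of $u^\perp$ by
$$A=P_uDa(u),\qquad S=s\,(P_uH|_{u^\perp})^{-1},\qquad \bar B=P_uB|_{u^\perp}.$$
The maps $S$ and $\bar B$ are symmetric, $\|S\|\le s/\mu$, and $\bar B$ has spectrum in $[\mu,\beta]$. Note that $m$, $A$ and $S$ do not depend on $\rho$.

Differentiate (5) with respect to $x$ in a direction $w$, and project:
$$P_uB(w+\rho\,Du\,w)=(\rho A+\phi I)Du\,w.$$
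The choice $w=u-m$ has $Du\,w=0$ and gives $P_uBu=\bar Bm$. The choice $w=Sv$, with $v\perp u$, has $Du\,w=v$. Finally, difference quotients of (5) in $\rho$ along $E$ give $P_uBu=a$. Thus
$$\bar Bm=a,\qquad \bar B(S+\rho I)=\rho A+\phi I.\tag{6}$$
Transpose the second identity and apply it to $m$. This eliminates $\bar B$:
$$Sa+\rho(a-A^\top m)=\phi\,m.\tag{7}$$

**Step 3: the normal part is affine in $\rho$.** Let $(u,s)$ be regular with $u\in\Omega$. By (6), $\|m\|\ge\|a\|/\beta>0$, so (7) shows that $\phi$ is affine on $E_0$. By continuity and density,
$$\phi(u,s,\rho)=\sigma(u,s)+\rho\,\delta(u,s)\qquad(u\in\Omega,\ s\ge0,\ \rho\in E),$$
with $\sigma$ and $\delta$ continuous. At regular pairs, (7) splits into
$$Sa=\sigma m,\qquad a=(A^\top+\delta I)m.\tag{8}$$
In particular $|\sigma|\le\beta s/\mu$, so $\sigma(u,0)=0$.

Integrating (5) along $\gamma_u$ gives, for $\rho\in E$,
$$f(\gamma_u(s)+\rho u)-f(\rho u)=\int_0^s\sigma\langle u,\gamma_u'\rangle+\rho\int_0^s\langle a+\delta u,\gamma_u'\rangle .$$
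The left side is $C^1$ in $\rho$, and $E$ has no isolated points. We may therefore differentiate along $E$:
$$\sigma(u,s)+\rho\big(\delta(u,s)-\delta(u,0)\big)=\int_0^s\langle a+\delta u,\gamma_u'\rangle .$$
The right side does not depend on $\rho$. Hence $\delta=\delta(u)$ does not depend on $s$, and $\sigma=\langle b(u),\gamma_u(s)\rangle$ with $b=a+\delta u$. We have proved
$$\nabla f(x+\rho u)=\langle b(u),x\rangle u+\rho\,b(u)\qquad(u\in\Omega,\ x=\gamma_u(s),\ \rho\in E).\tag{9}$$

**Step 4: the curves $\gamma_u$ are rays.** By Fubini's theorem, for almost every $u$ the pair $(u,s)$ is regular for almost every $s$. Fix such a $u$. If $u\notin\Omega$, then $m=0$ by (6). If $u\in\Omega$, then (6) reads
$$A+\delta I=\bar B+\rho^{-1}(\bar BS-\sigma I).$$
The left side does not depend on $s$, and the last term is $\mathcal O(s)$. Letting $s\to0$ shows that $A+\delta I$ is invertible. By (8), $m$ does not depend on $s$.

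In both cases $\gamma_u'$ has a fixed direction, so $\gamma_u$ traces a ray from the origin. By continuity this holds for every $u$. Equivalently, $u(tx)=u(x)$ for all $t>0$.

If $u\notin\Omega$, then $\nabla f(\rho u)$ is a positive multiple of $u$ for $\rho\in E$, so the ray is $\{tu:t\ge0\}$. If $\Omega$ is empty, it follows that $u(x)=x/\|x\|$. Spheres are connected when $d\ge2$, so $f$ is radial. From now on, assume $\Omega\ne\emptyset$.

**Step 5: the conic quadratic.** Let $q$ be the square of the gauge of $\{f\le f(0)+1\}$. It is $C^1$ and homogeneous of degree two. By Step 4, $\nabla q(x)$ is a positive multiple of $u(x)$ for every $x\ne0$. The level sets of $q$ are connected, so $f=\Phi\circ q$, where $\Phi'$ is continuous and positive on $(0,\infty)$.

Fix $u\in\Omega$ and $\rho\in E$. As $x$ runs along $\gamma_u$, the value $q(x+\rho u)$ covers exactly $[\rho^2q(u),\infty)$. Here the lower bound is the nonnegativity in Theorem 3.1.

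For $\rho'\in E$ and $\lambda=\rho'/\rho$, (9) gives $\nabla f(\lambda y)=\lambda\nabla f(y)$ at $y=x+\rho u$. Hence $\Phi'(\lambda^2t)=\Phi'(t)$ for $t\ge\rho^2q(u)$. We can take $\lambda\ne1$ arbitrarily close to $1$, so $\Phi'$ is constant on this half-line. All these half-lines overlap. Rescale $q$ so that the common constant is $1$.

Put $Q=\nabla q$. For each $x$, we have $Qx=\nabla f(rx)/r$ for large $r$. So $q$ is $\beta$-smooth and $\mu$-strongly convex. Also, (9) holds with $Q$ in place of $\nabla f$, and by homogeneity it extends to all $\rho\ge0$. Setting $\rho=0$ and $x=0$ in turn identifies its two terms:
$$Q(x+\rho u)=Qx+\rho Qu\qquad(x\text{ on }\gamma_u).\tag{10}$$
For $u\notin\Omega$, (10) follows from homogeneity alone. Thus (3) holds, and $q$ is a conic quadratic by Lemma A.1. It is nonradial because $P_uQu=a(u)$ does not vanish identically. This is case 2.

**Step 6: the set $\mathcal R(f)$.** For arbitrary $\rho>0$, (10) turns criterion (1) into
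$$\big[\Phi'(q(x+\rho u))-\Phi'(\rho^2q(u))\big]P_uQu=0.$$
Hence $\rho\in\mathcal R(f)$ exactly when $\Phi'=1$ on $[\rho^2q(u),\infty)$ for all $u\in\Omega$.

The set $\Omega$ consists of the noncritical points of the nonconstant function $q$ on the sphere. Follow a smooth path from a minimizer to a non-minimizer. Just after its last visit to the minimum value $q_{\min}$, it meets noncritical points. So $\inf_\Omega q=q_{\min}$. The condition is therefore $\Phi'=1$ on $[\rho^2q_{\min},\infty)$, which says that $\nabla f=\nabla q$ on $\{\|x\|\ge\rho\}$. This proves Theorem 3.2.

The first assertion of Corollary 3.3 follows by letting $\rho\to0$. If $H_0=\nabla^2f(0)$ exists, then $u(x)=\lim_{t\downarrow0}u(tx)=H_0x/\|H_0x\|$. So $q$ is constant on the ellipsoid $x^\top H_0x=1$, and is an ordinary quadratic. ∎

### A.4 An Exceptional Perturbation Size (Proof of Theorem 3.4)

We take $\rho=1$. Let $H=\operatorname{diag}(1,1.21)$, $q=\frac12x^\top Hx$, $N=\sqrt{2q}$ and $u_0=Hx/\|Hx\|$. Expanding the square gives
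$$N(x)+1\le N(x+u_0(x))\le N(x)+1.1.\tag{11}$$
Choose a nonzero $C^\infty$ function $\theta$ supported in $(1.4,1.6)$, and let $F_\varepsilon=q+\varepsilon\theta(N)$.

On the annulus $\mathcal A=\{0.2\le N\le0.7\}$, consider the equation for a unit vector $u$:
$$P_u[\nabla F_\varepsilon(x+u)-Hu]=0.\tag{12}$$
At $\varepsilon=0$ it reads $P_uHx=0$, and $u_0$ is a nondegenerate solution. For small $\varepsilon$, the implicit function theorem gives a unique nearby solution $u_\varepsilon(x)$, which is $C^\infty$ in $(\varepsilon,x)$. By uniqueness it respects reflection in the first axis. By (11), it equals $u_0$ where $N\le0.3$ or $N\ge0.6$.

The curves orthogonal to $u_\varepsilon$ are transversal to rays, so they are polar graphs $r(\vartheta)$. They stay in $\mathcal A$, whose boundary ellipses are such curves. Symmetry gives $r(-\vartheta)=r(\vartheta)$. Hence $r(-\pi)=r(\pi)$, and every curve closes.

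Let $q_\varepsilon$ be constant on each curve and equal to $q$ on the positive first axis. It is $C^\infty$ in $(\varepsilon,x)$, and it equals $q$ near $\partial\mathcal A$ and at $\varepsilon=0$. Its normalized gradient is $u_\varepsilon$.

Define $f=q_\varepsilon$ on $\mathcal A$ and $f=F_\varepsilon$ elsewhere. Then $f-q$ has compact support and $C^2$ norm $\mathcal O(\varepsilon)$. So $f$ is smooth and strongly convex for small $\varepsilon>0$, with minimizer $0$. On the unit circle, $\nabla f(u)=Hu$.

For $x\in\mathcal A$, the ascent point has $N>1$, and (1) is exactly (12). For nonzero $x\notin\mathcal A$, we have $u(x)=u_0(x)$, and (11) puts the ascent point where $\nabla f=\nabla q$. So (1) holds there too, and $1\in\mathcal R(f)$.

The function $f$ is not radial, and $\nabla f$ is not homogeneous on $\{\|x\|\ge1\}$. By Theorem 3.2, $\mathcal R(f)$ is countable. ∎

## B Proofs for Analytic Functions

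### B.1 Classification (Proof of Theorem 3.5)

A quadratic has the virtual loss $f+\rho\|\nabla f\|$, and radial functions were treated in Section 2.2. Conversely, suppose $\mathcal R(f)$ has a finite accumulation point. Take $x^*=0$ and $H_0=\nabla^2f(0)=\operatorname{diag}(h_1,\dots,h_d)$.

For nonstationary $x$ and $\rho\in\mathcal R(f)$, the Jacobian of $G_f$ is symmetric. Hence $\nabla^2f(x+\rho u)P_u\nabla^2f(x)$ is symmetric, where $u=u(x)$. By analyticity in $\rho$, this holds for every real $\rho$. For small $x\ne0$, the matrix annihilates $\nabla^2f(x)^{-1}u$, and therefore so does its transpose. Thus
$$P_u\nabla^2f(x+\rho u)\,\nabla^2f(x)^{-1}u=0\qquad(\rho\in\mathbb R).\tag{13}$$

**Case A: all $h_i$ are equal.** Let $x\to0$ along rays in (13). We get $P_u\nabla^2f(\rho u)u=0$ for all unit vectors $u$ and all $\rho$. Integration gives $P_u\nabla f(\rho u)=0$, so $f$ is radial.

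**Case B: the $h_i$ are not all equal.** Suppose $f$ is not quadratic. Let $p\ne0$ be its first homogeneous Taylor term of degree $k\ge3$.

Put $\rho=\tau\|\nabla f(x)\|$ in (13), and subtract the same identity at $\tau=0$. Replace $x$ by $rx$, divide by $r^{k-2}$ and let $r\downarrow0$. This yields
$$\big[\nabla^2p(x+\tau H_0x)-\nabla^2p(x)\big]x\ \parallel\ H_0x .$$
By Euler's identity, the coefficients of $\tau$ and $\tau^2$ on the left are
$$(k-2)\nabla^2p(x)H_0x\qquad\text{and}\qquad\tfrac{k-3}{2}\nabla^3p(x)[H_0x,H_0x].$$
Both are parallel to $H_0x$. The coordinates of $H_0x$ are coprime, so for a homogeneous polynomial $\ell$ of degree $k-2$,
$$\nabla^2p(x)H_0x=\ell(x)H_0x.\tag{14}$$

*If $k=3$,* write $p_{ijl}$ for the third derivatives and $\ell=\sum_i\ell_ix_i$. Then (14) says
$$(h_j+h_l)p_{ijl}=h_i(\ell_j\delta_{il}+\ell_l\delta_{ij}).$$
For $i\ne j$, the indices $(i,j,j)$ give $p_{ijj}=0$, and then $(j,j,i)$ gives $\ell_i=0$. So $(h_j+h_l)p_{ijl}=0$ for all indices. Two of $h_i,h_j,h_l$ have the same sign. By symmetry of the derivatives, $p=0$, a contradiction.

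*If $k\ge4$,* differentiate (14) in the direction $H_0x$ and use the coefficient of $\tau^2$. We find that $(\nabla^2p-\ell I)H_0^2x$ is parallel to $H_0x$. By (14) and symmetry, it is also orthogonal to $H_0x$. Hence it vanishes. With $D_j=\sum_lh_l^jx_l\partial_l$, we have shown
$$D_j\partial_ip=h_i^jx_i\ell\qquad(j=1,2).$$
The operators $D_1,D_2$ are diagonal on monomials and commute, so $D_2(x_i\ell)=h_iD_1(x_i\ell)$. If $x^\alpha$ occurs in $\ell$, this gives
$$0<\sum_lh_l^2\alpha_l=h_i\sum_lh_l\alpha_l\quad\text{for every }i,$$
which is impossible in Case B. Thus $\ell=0$. As $D_2$ is injective on homogeneous polynomials of positive degree, $p=0$, again a contradiction. ∎

### B.2 Infinitely Many Exceptional Sizes (Proof of Theorem 3.6)

Fix a unit vector $e$, and let $\Psi(z)=z+\frac1{2\pi}\sin^2(\pi\|z\|)e$. The added term is analytic and $\frac12$-Lipschitz, with bounded second derivatives. So $\Psi$ is an analytic diffeomorphism, and its inverse has bounded first and second derivatives.

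Define $f(\Psi(z))=\sqrt{1+\|z\|^2}$. This function is analytic and $\beta$-smooth for some $\beta$. Its minimizer is $0$, with Hessian $I$. Its level sets are spheres with varying centers, so it is neither radial nor quadratic.

At $x=\Psi(z)\ne0$, the outer normal of the level set is $u=z/\|z\|$. For a positive integer $\rho$, we have $x+\rho u=\Psi(z+\rho u)$, so $G_f(x)\parallel u$. The Lipschitz function $J(x)=\sqrt{1+(\|z\|+\rho)^2}$ equals $f(x+\rho u(x))$ for $x\ne0$. Its gradient is $G_f+\rho(Du)^\top G_f=G_f$, because $(Du)^\top u=0$. ∎

## C Proofs for (Non-)Convergence

### C.1 Convergence with a Virtual Loss (Proof of Theorem 4.1)

Suppose both gradient norms exceed $\epsilon$ at step $t$, and put $s=\|\nabla f(x_t)\|$. Along the segment $[x_t,x_{t+1}]$, the gradient changes by at most $\beta\eta(s+\beta\rho)\le s/2$. Its norm therefore stays above $\epsilon/2$.

On this segment, $u$ is $(2\beta/\epsilon)$-Lipschitz. So $\nabla J=G_f$ has Lipschitz constant at most $\beta(1+2\beta\rho/\epsilon)\le1/\eta$ there. The descent lemma gives
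$$J(x_{t+1})\le J(x_t)-\tfrac\eta2\|\nabla f(y_t)\|^2\le J(x_t)-\tfrac12\eta\epsilon^2.$$
If this holds for all $t<T$, then $T\le2\Delta_J/(\eta\epsilon^2)$, contrary to the assumption. ∎

### C.2 Cycling and Perpetual Ascent (Proof of Theorem 4.2)

We construct functions $F$ for $\rho=1$ and rescale at the end.

**Step 1: two pairs of curves.** Define $X=Y-U$ in the following two cases:
$$\begin{aligned}
&\text{(a)}\quad Y=\tfrac14(\cos t,\sin t),&&U=(-\cos t,\sin t),&&p=0;\\
&\text{(b)}\quad Y=(t/10,0),&&U=\big(v,\sqrt{1-v^2}\big),\ \ v=\tfrac12+\tfrac14\cos t,&&p=(\pi/5,0).
\end{aligned}$$
Increasing $t$ by $2\pi$ translates $X$ and $Y$ by $p$. They project to disjoint embedded regular circles in $\mathcal M=\mathbb R^2/\mathbb Zp$. In (a), $X$ is an ellipse surrounding $Y$. In (b), $X$ lies below the first axis and satisfies $X_1+\sqrt{1-X_2^2}=t/10$.

In both cases $\|U\|=1$ and $X'(0)\parallel Y'(0)$. Direct calculation gives
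$$\begin{aligned}
&\text{(a)}\quad\langle X',Y'\rangle=\tfrac1{16}(5\sin^2t-3\cos^2t),&&\langle U,X'\rangle=\tfrac14\sin2t;\\
&\text{(b)}\quad\langle X',Y'\rangle=\tfrac1{100}+\tfrac1{40}\sin t,&&\langle U,X'\rangle=v/10>0.
\end{aligned}$$
Let $\omega=\int_0^{2\pi}\langle U,X'\rangle\,dt$, which is zero in (a) and positive in (b). Since $\langle X',Y'\rangle$ takes both signs, there is a positive, $2\pi$-periodic $C^\infty$ function $w$ with $-\int_0^{2\pi}w\langle X',Y'\rangle\,dt=\omega$.

**Step 2: prescribing gradients.** We require
$$\nabla F(X)=U,\qquad\nabla F(Y)=-wX'.\tag{15}$$
Along either curve, this prescription increases $F$ by $\omega$ per period. Let $\ell=0$ in (a) and $\ell(x)=5\omega x_1/\pi$ in (b), so that $\ell(p)=\omega$.

Integration now defines $F-\ell$ on both circles in $\mathcal M$. Extend it to disjoint tubular neighborhoods with the normal derivative required by (15), and cut it off smoothly. We obtain a $C^\infty$ function $F$ with $F-\ell$ and $\nabla^2F$ bounded. The second normal derivatives on the two curves can still be chosen freely.

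By (15), the ascent point of $X(t)$ is $Y(t)$, and $-G_F(X)=wX'$. So $X$ is a periodic orbit of $\dot x=-G_F(x)$ in $\mathcal M$, traversed with $\dot t=w$.

**Step 3: making the orbit attract.** Along $X$,
$$\operatorname{div}G_F=\operatorname{tr}\big[\nabla^2F(Y)\big(I+P_U\nabla^2F(X)\big)\big].$$
Let $\nu(t)$ be a unit normal of $Y$, and put $\chi=\langle\nu,(I+P_U\nabla^2F(X))\nu\rangle$.

At $t=0$, $\nu$ is also normal to $X$. If $P_U\nu=0$ there, then $\chi(0)=1$. Otherwise, changing the second normal derivative on $X$ by $\alpha$ changes $\chi(0)$ by $\alpha\|P_U\nu\|^2$. We may thus assume $\chi(0)\ne0$.

Now add $K\chi(t)$ to the second normal derivative on $Y$. This adds $K\chi^2$ to the divergence. For large $K$, we get $\int_0^{2\pi}\operatorname{div}G_F\,dt/w>0$.

Use tubular coordinates $(t,r)$ around $X$, where $r$ is signed distance. The flow satisfies $\dot r=-k(t)r+\mathcal O(r^2)$ for a periodic function $k$. The multiplier tangent to the orbit is $1$, so Liouville's formula gives
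$$\int_0^{2\pi}k\,dt/w=\int_0^{2\pi}\operatorname{div}G_F\,dt/w=:2\pi\bar k>0.$$
Choose a periodic $\zeta$ with $\zeta'=k/w-\bar k$, and put $\tilde r=e^{\zeta(t)}r$. A SAM step of size $\eta$ changes $\tilde r$ to
$$(1-\eta\bar kw)\tilde r+\mathcal O(\eta\tilde r^2+\eta^2).$$
For every sufficiently small $r_0>0$, there is therefore an $\eta_0>0$ such that all steps of size at most $\eta_0$ preserve the tube $\{|\tilde r|<r_0\}$.

**Step 4: conclusions and scaling.** For small $r_0$, (15) bounds both $\|\nabla F\|$ and $\|G_F\|$ below on the tube. In (b), we also have $-\langle\nabla F,G_F\rangle=wv/10>0$ on $X$. After decreasing $r_0$ and then $\eta_0$, each step in the tube increases $F$ by at least $c_1\eta$, for a constant $c_1>0$.

In (a), $F$ is already bounded. In (b), restrict the initial points to those in the tube where $F$ is so large that $F(x)\ge F(x_0)$ forces the first coordinate of $x$ to exceed $2$. Then replace $x_1$ in $\ell$ by a $C^\infty$ function equal to $x_1$ for $x_1\ge0$ and constant for $x_1\le-1$. This makes $F$ bounded below and affects none of these trajectories.

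Finally, put $f(x)=\theta\beta\rho^2F(x/\rho)$ with $\theta=\min\{\eta_0,1/\sup\|\nabla^2F\|\}$. This function is $\beta$-smooth. In the variable $x/\rho$, SAM on $f$ with step $\eta_t\le1/\beta$ is SAM on $F$ with perturbation size $1$ and step $\theta\beta\eta_t\le\eta_0$. Gradient norms are multiplied by $\theta\beta\rho$. In (b), the increase per step is at least $c_1\theta^2\eta_t\beta^2\rho^2$. Cases (a) and (b) give $f_1$ and $f_2$. ∎
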